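# The Exact Convergence Rate of Batch-Oracle Bounds in Fixed-Budget Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax rate (exponent) of the probability of error in fixed-budget best arm identification with $K$ arms. This rate is known to be the limit $R^{\mathrm{go}}_\infty$ of upper bounds $R^{\mathrm{go}}_B$, the rates of oracles that see each of $B$ batches of data before allocating it. We ask how many batches are needed before the bound is accurate. For Bernoulli or Gaussian arms, we prove that the supremum of $R^{\mathrm{go}}_B/R^{\mathrm{go}}_\infty$ over complexity measures is exactly $\min\{2,\,1+(K-1)/B\}$, for every $K$ and $B$. Thus, in the worst case, the first $K-1$ bounds are all off by a factor of two, and beyond that point the loss of delayed optimal tracking cannot be reduced. A single complexity measure attains the supremum for all $B\ge K-1$. For Gaussian arms and $K\ge 30$, a relative gap of order $\min\{1,K/B\}$ remains even for continuous measures that are finite whenever the best arm is unique.

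## 1 Introduction

We consider a forecaster who has $T$ draws to find the best of $K$ arms. The arms have unknown means $\boldsymbol P=(P_1,\dots,P_K)$. In each round the forecaster selects an arm and observes an independent reward from it. After round $T$ it recommends an arm $J(T)$. The probability of error (PoE) is the probability that $J(T)$ differs from the arm $i^*(\boldsymbol P)$ of largest mean.

Lowering the PoE on one instance generally raises it on another. One therefore fixes a complexity measure $H$ and looks for the largest $R$ such that one algorithm has PoE at most $\exp(-RT/H(\boldsymbol P)+o(T))$ on every instance. This $R$ is the minimax rate.

### 1.1 Batch oracles and the minimax rate

Komiyama, Tsuchiya and Honda (2022) bounded the minimax rate by the rate $R^{\mathrm{go}}_B$ of an oracle that works in $B$ equal batches and knows the empirical means of each batch before allocating it. Their delayed optimal tracking (DOT) algorithm imitates such an oracle using $B+K-1$ batches. Hence the minimax rate is $R^{\mathrm{go}}_\infty=\lim_B R^{\mathrm{go}}_B$, and $R^{\mathrm{go}}_B$ overestimates it by a factor of at most $1+(K-1)/B$.

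For $B=1$ this factor is $K$. Komiyama, Jang and Honda (2025) replaced it by $2$. Their result suggests that the dependence on $K$ might be an artifact of DOT for every $B$, so that a fixed number of batches would give, say, one percent accuracy for any number of arms. This would matter because the optimization that defines $R^{\mathrm{go}}_B$ is over functions of up to $KB$ variables. We therefore ask:

> *How fast does $R^{\mathrm{go}}_B$ converge, and is the convergence uniform in the number of arms?*

To our knowledge this question has not been raised. Komiyama et al. (2022) asked whether $R^{\mathrm{go}}_1=R^{\mathrm{go}}_\infty$, and we know of no published example of a gap for any $B$.

### 1.2 Contributions

This paper determines the worst-case gap for all $K$ and $B$.

- We derive a PoE lower bound from an ordered list of instances (Theorem 1). It forces an algorithm to collect evidence against every later instance on the list, including those with the same best arm as the first.
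- We construct lists on which a batch oracle avoids part of this work. This gives
$$\sup_H \frac{R^{\mathrm{go}}_B}{R^{\mathrm{go}}_\infty}=\min\Big\{2,\ 1+\frac{K-1}{B}\Big\}$$
(Theorem 4).
- We give one measure $H$ with $R^{\mathrm{go}}_B=(1+(K-1)/B)R^{\mathrm{go}}_\infty$ for all $B\ge K-1$ (Theorem 6). In particular, no finite $B$ need be exact, even with two arms.
- The measures above are finite only on a finite or countable set of instances. For Gaussian arms and $K\ge30$, we show that continuous measures that are finite off the ties still give a gap of the same order (Theorem 7).

Appendix A lists the notation.

### 1.3 Related work

The upper half of Theorem 4 is not ours. The factor $1+(K-1)/B$ is due to Komiyama et al. (2022), and the factor $2$ is due to Komiyama et al. (2025). Our contribution is that their minimum is exact.

Most work on the fixed-budget setting concerns particular measures, such as $H_1(\boldsymbol P)=\sum_{i\ne i^*}(P_{i^*}-P_i)^{-2}$. Audibert et al. (2010) and Carpentier and Locatelli (2016) showed that the rate for $H_1$ is of order $1/\log K$. Khair and Komiyama (2026) found its leading constant for Gaussian arms. Degenne (2023) and Goldberger (2026) showed that no algorithm can match the best static allocation on all instances. These results do not compare different values of $B$.

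The use of empirical means that vary over time in a lower bound comes from Komiyama et al. (2022). Our adversary keeps two candidates plausible and changes the one it imitates. This device is familiar from coding with feedback (Berlekamp, 1964).

## 2 Exact gap of the batch-oracle bounds

We begin with the model. There are $K\ge2$ arms. They are either Bernoulli, or Gaussian with known variance $\sigma^2$. Their means lie in a set $\Theta$ that contains an open interval. Empirical means lie in $\mathcal Q=[0,1]$ or $\mathcal Q=\mathbb R$, respectively. We write $D(q\|p)$ for the KL divergence between the distributions with means $q$ and $p$, and $\Delta_K$ for the probability simplex.

A *complexity measure* is a function $H:\Theta^K\to(0,\infty]$ that is infinite whenever the best arm is not unique. Instances with $H=\infty$ are omitted from all infima. The rate of a sequence of algorithms is
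$$\inf_{\boldsymbol P}H(\boldsymbol P)\liminf_{T\to\infty}\frac1T\log\frac1{\mathbb P[J(T)\ne i^*(\boldsymbol P)]}.$$

A *$B$-batch oracle* reads vectors $\boldsymbol Q_1,\dots,\boldsymbol Q_B\in\mathcal Q^K$ one at a time. After reading $\boldsymbol Q_b$ it chooses an allocation $\boldsymbol r_b\in\Delta_K$, and at the end it recommends an arm $J$. The *cost* of an instance is
$$L(\boldsymbol P)=H(\boldsymbol P)\sum_{b\in[B]}\sum_{i\in[K]}r_{b,i}D(Q_{b,i}\|P_i).$$
The *value* of the oracle is the infimum of $L(\boldsymbol P)/B$ over all input sequences and all $\boldsymbol P$ with $i^*(\boldsymbol P)\ne J$. The supremum of the values is $R^{\mathrm{go}}_B=R^{\mathrm{go}}_B(H)$. We call $H$ *nondegenerate* if $0<R^{\mathrm{go}}_1<\infty$.

We use the following result of Komiyama et al. (2022, Theorems 2 and 7, Corollaries 3 and 6). If $R^{\mathrm{go}}_1<\infty$, then $R^{\mathrm{go}}_\infty=\lim_BR^{\mathrm{go}}_B$ exists, it equals the supremum of the rates of all sequences of algorithms, and
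$$\frac{B}{B+K-1}R^{\mathrm{go}}_B\le R^{\mathrm{go}}_\infty\le R^{\mathrm{go}}_B\le R^{\mathrm{go}}_1.\tag{1}$$
We also use the bound of Komiyama et al. (2025, Theorem 2),
$$R^{\mathrm{go}}_1\le 2R^{\mathrm{go}}_\infty,\tag{2}$$
which Lemma 8 verifies in the present setting. Proofs are collected in Appendix B.

### 2.1 PoE bound from an ordered list of instances

**Theorem 1** (Ordered-list bound). Let $\boldsymbol P^{(0)},\dots,\boldsymbol P^{(n)}$ be instances with finite $H$ such that $i^*(\boldsymbol P^{(0)})\ne i^*(\boldsymbol P^{(1)})$. Assume that the numbers
$$c_{s,i}=H(\boldsymbol P^{(s)})\max_{p<s}D\big(P^{(p)}_i\,\big\|\,P^{(s)}_i\big),\qquad s\in[n],\ i\in[K],$$
are finite. Then $R^{\mathrm{go}}_1<\infty$ and
$$R^{\mathrm{go}}_\infty\le\max_{\boldsymbol r\in\Delta_K}\min_{s\in[n]}\sum_{i\in[K]}r_ic_{s,i}.$$

**Remark 1** (Comparison with a single change of measure). A change of measure from $\boldsymbol P^{(0)}$ only reaches instances whose best arm differs from $i^*(\boldsymbol P^{(0)})$. Theorem 1 places no condition on the best arms of $\boldsymbol P^{(2)},\dots,\boldsymbol P^{(n)}$. In its proof the empirical means move along the list, and they move to an instance just before the algorithm would rule it out.

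### 2.2 Instances on separated scales

We apply Theorem 1 to instances whose distances from a base point $\boldsymbol\mu$ grow geometrically. For Bernoulli arms, take $\boldsymbol\mu=\mu\boldsymbol 1$ with $\mu$ a fixed interior point of $\Theta$, and let $\kappa=1/(2\mu(1-\mu))$. For Gaussian arms, $\boldsymbol\mu$ may be any vector and may depend on $\epsilon$ below, and $\kappa=1/(2\sigma^2)$.

A *ladder* with directions $\boldsymbol v_0,\dots,\boldsymbol v_n\in\mathbb R^K$ is a list of instances, depending on a parameter $\epsilon\downarrow0$, with
$$\boldsymbol P^{(s)}=\boldsymbol\mu+\delta_s(\boldsymbol v_s+o(1)),\qquad \delta_s=\epsilon^{2(n+1-s)},\qquad H(\boldsymbol P^{(s)})=\frac1{\kappa\delta_s^2}.\tag{3}$$
From now on, $o(1)$ refers to $\epsilon\downarrow0$ with $K$, $B$, $n$ and the directions fixed. It is uniform over input sequences and allocations.

The *level* $\lambda_b$ of batch $b$ is the largest $s\in[n]$ such that
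$$\|\boldsymbol Q_b-\boldsymbol\mu\|_\infty>\theta_b\,\epsilon\delta_s,$$
and it is $0$ if there is no such $s$. Here $\theta_1=1$ and $\theta_b=2$ for $b\ge2$. The difference between the two thresholds is needed only in Section 3.

Our oracles for ladders choose a *nominal* allocation $\boldsymbol a_b\in\Delta_K$ and then play $\boldsymbol r_b=(1-\epsilon)\boldsymbol a_b+(\epsilon/K)\boldsymbol 1$.

**Lemma 2** (Separation of scales). Every ladder has the following properties.

1. The numbers in Theorem 1 satisfy $c_{s,i}=v_{s,i}^2+o(1)$.
2. If $s>\lambda_b$, then batch $b$ contributes $\sum_ia_{b,i}v_{s,i}^2+o(1)$ to $L(\boldsymbol P^{(s)})$.
3. If $s<\lambda_b$, then batch $b$ contributes $\Omega(1/\epsilon)$ to $L(\boldsymbol P^{(s)})$.

### 2.3 Matching oracle

Fix $2\le n\le K$ and an interior point $\mu$ of $\Theta$. Let
$$(w_1,\dots,w_n)=(1,2,\dots,2,1),\qquad \gamma=\frac1{\sum_sw_s}=\frac1{2n-2}.$$
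Let $\chi(s)=1$ for even $s$ and $\chi(s)=2$ for odd $s$. The *alternating ladder* is
$$\boldsymbol P^{(0)}=\mu\boldsymbol 1+\delta_0\boldsymbol e_1,\qquad \boldsymbol P^{(s)}=\mu\boldsymbol 1+\delta_s\Big(-\frac{\boldsymbol e_s}{\sqrt{w_s}}+\epsilon\,\boldsymbol e_{\chi(s)}\Big)\quad(s\in[n]).$$
The measure $H$ is given by (3) on these instances and is infinite elsewhere. Since $\chi(s)\ne s$, the unique best arm of $\boldsymbol P^{(s)}$ is $\chi(s)$. While the level is below $s$, evidence against $\boldsymbol P^{(s)}$ comes essentially from arm $s$ alone.

> **Algorithm 1: Oracle for the alternating ladder** (for $B\ge n-1$)
>
> Set $s\leftarrow1$. For $b=1,\dots,B$:
>
> 1. Read $\boldsymbol Q_b$. If $\lambda_b\ge s$, set $s\leftarrow\lambda_b+1$.
> 2. If $b\le B-n+1$ or $s>n$, set $\boldsymbol a_b=\gamma\sum_{i\in[n]}w_i\boldsymbol e_i$.
> 3. Otherwise set $\boldsymbol a_b=\boldsymbol e_s$. If this step has now selected arm $s$ in $w_s$ batches, set $s\leftarrow s+2$.
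>
> Recommend $J=\chi(s+1)$.

**Lemma 3** (Rates of the alternating ladder). For the alternating ladder and every fixed $B\ge n-1$,
$$R^{\mathrm{go}}_\infty\le\gamma+o(1)\qquad\text{and}\qquad R^{\mathrm{go}}_B\ge\frac{B+n-1}{B}\,\gamma-o(1).$$

The reason for the gap is as follows. Suppose that the oracle is working to rule out $\boldsymbol P^{(s)}$. An adversary who can change the empirical means at any time waits until this work is almost complete and then moves them to $\boldsymbol P^{(s)}$. In the $B$-batch game it must move a whole batch earlier. If it waits instead, then $\boldsymbol P^{(s)}$ is ruled out and the oracle can skip $\boldsymbol P^{(s+1)}$, whose best arm agrees with its current recommendation. Each of the $n-1$ moves therefore saves the oracle one batch.

### 2.4 Tightness

**Theorem 4** (Exact worst-case gap). For all $K\ge2$ and $B\ge1$,
$$\sup_{H}\frac{R^{\mathrm{go}}_B(H)}{R^{\mathrm{go}}_\infty(H)}=\min\Big\{2,\ 1+\frac{K-1}{B}\Big\},$$
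where $H$ ranges over the nondegenerate complexity measures. The supremum is unchanged if $H$ is required to be finite on at most $K+1$ instances.

This answers the question of Section 1.1.

**Corollary 5.** Let $0<\eta<1$. The inequality $R^{\mathrm{go}}_B\le(1+\eta)R^{\mathrm{go}}_\infty$ holds for all nondegenerate $H$ if and only if $B\ge(K-1)/\eta$.

In Theorem 4 the measure is chosen after $B$, so a fixed problem could still converge faster than $1/B$. The next theorem shows that it need not.

**Theorem 6** (One measure for all $B$). For every $K\ge2$ there is a nondegenerate $H$ such that
$$R^{\mathrm{go}}_B(H)=\Big(1+\frac{K-1}{B}\Big)R^{\mathrm{go}}_\infty(H)\qquad\text{for all }B\ge K-1.$$

**Remark 2** (The delay of DOT). DOT guarantees the rate $\frac{B}{B+K-1}R^{\mathrm{go}}_B$ up to an arbitrarily small error. For the measure of Theorem 6, this guarantee equals the minimax rate for every $B\ge K-1$. In that case DOT wastes nothing, and its $K-1$ additional batches are exactly what the oracle's foresight is worth.

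## 3 Continuous complexity measures

The measures of Section 2 describe problems with a known list of possible instances, and they allow an algorithm to fail on all others. We now show that nonuniform convergence does not depend on this freedom.

Call $H$ *regular* if $1/H$ is continuous and $H(\boldsymbol P)<\infty$ whenever $\boldsymbol P$ has a unique best arm. For example, $H_1$ is regular.

**Theorem 7** (Gap for regular measures). Consider Gaussian arms with $\Theta=\mathbb R$. For all $K\ge30$ and $B\ge1$ there is a regular nondegenerate $H$ such that
$$R^{\mathrm{go}}_B(H)\ge\Big(1+10^{-3}\min\Big\{1,\frac KB\Big\}\Big)R^{\mathrm{go}}_\infty(H).$$

By Theorem 4, the order $\min\{1,K/B\}$ is optimal. We have not optimized the constants.

**Remark 3** (Derivation of Theorem 7). With a regular measure, an oracle must recommend the empirical best arm whenever its input stays constant. The top gap of each instance must then be large enough to measure directly, and such measurements also help ordinary algorithms. We limit this help by letting the best arm cycle through fifteen arms instead of two.

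**Remark 4** (Two arms). Some restriction on $K$ is necessary. For two Gaussian arms with a common variance, uniform sampling has the best exponent among consistent algorithms (Kaufmann et al., 2016). The same midpoint argument bounds a one-batch oracle, so regular measures give no gap in that case.

## 4 Conclusion

We determined the worst-case accuracy of the batch-oracle bounds for every number of arms and batches. Relative accuracy $\eta<1$ requires $(K-1)/\eta$ batches, and this number suffices. Two questions remain open.

- *Regular measures.* Theorem 7 gives the order of the worst-case gap but not its exact value.
- *Symmetric measures.* Our constructions treat the arms differently. We do not know whether $R^{\mathrm{go}}_B$ converges uniformly in $K$ for all permutation-invariant measures, and we claim no gap for $H_1$.

## Appendix A. Notation table

| Symbol | Meaning |
|---|---|
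| $K$, $B$ | numbers of arms and batches |
| $[n]$, $\boldsymbol e_i$, $\boldsymbol 1$ | $\{1,\dots,n\}$, the $i$-th unit vector, the all-ones vector |
| $\boldsymbol P$, $\boldsymbol Q_b$ | true means, empirical means of batch $b$ |
| $\boldsymbol r_b$, $\boldsymbol a_b$ | actual and nominal allocations of batch $b$ |
| $L(\boldsymbol P)$ | cost of instance $\boldsymbol P$ |
| $\boldsymbol P^{(s)}$, $\delta_s$, $\boldsymbol v_s$ | $s$-th instance of a ladder, its scale, its direction |
| $\chi(s)$ | best arm of $\boldsymbol P^{(s)}$ |
| $\lambda_b$ | level of batch $b$ |

## Appendix B. Proofs

### B.1 An additional lemma

The first inequality below yields (2) and is due to Komiyama et al. (2025). The second follows the argument for Corollary 3 of Komiyama et al. (2022).

**Lemma 8.** For all $B,k\ge1$ we have $R^{\mathrm{go}}_B\ge R^{\mathrm{go}}_1/2$ and $R^{\mathrm{go}}_B\ge R^{\mathrm{go}}_{kB}$.

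*Proof.* Take a one-batch oracle $(\boldsymbol r(\cdot),J(\cdot))$ of value $v$. Play $\boldsymbol r(\boldsymbol Q_b)$ in batch $b$, and recommend a most frequent arm among $J(\boldsymbol Q_1),\dots,J(\boldsymbol Q_B)$. If this arm is not $i^*(\boldsymbol P)$, then at least $B/2$ batches have $J(\boldsymbol Q_b)\ne i^*(\boldsymbol P)$. Each of them contributes at least $v$ to $L(\boldsymbol P)$. This proves the first inequality.

For the second, take a $kB$-batch oracle. Give it each $\boldsymbol Q_b$ a total of $k$ times, play the average of its $k$ allocations, and copy its recommendation. Every cost is divided by $k$, so the value does not decrease. ∎

### B.2 Proof of Theorem 1

Write $\chi(s)=i^*(\boldsymbol P^{(s)})$ and $C=\max_{s,i}c_{s,i}$, and let $\Gamma$ be the right-hand side of the claimed inequality. Fix an $N$-batch oracle. We construct its input one batch at a time.

For $s\in[n]$ and $0\le b\le N$, put
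$$x_s(b)=\sum_{b'\le b}\sum_ir_{b',i}c_{s,i}.$$
The definition of $\Gamma$ gives $\min_sx_s(b)\le b\Gamma\le N\Gamma$. Hence
$$z_b=\min\{s\in[n]:x_s(b)\le N\Gamma\}$$
is well defined. It is nondecreasing in $b$, and $z_0=1$.

Let $p_0=0$. In batch $b$, present $\boldsymbol Q_b=\boldsymbol P^{(p_{b-1})}$. The oracle's response determines $z_b$. Then set
$$p_b=\begin{cases}p_{b-1}&\text{if }\chi(p_{b-1})\ne\chi(z_b),\\ z_{b-1}&\text{otherwise.}\end{cases}$$
We claim that for every $b$,
$$p_b<z_b\qquad\text{and}\qquad\chi(p_b)\ne\chi(z_b).\tag{4}$$
For $b=0$ this is the assumption of the theorem. Suppose that (4) holds for $b-1$. In the first case of the definition, (4) follows from $z_b\ge z_{b-1}$. In the second case, $\chi(z_b)=\chi(p_{b-1})\ne\chi(z_{b-1})$. This forces $z_b>z_{b-1}=p_b$, and (4) follows again. By (4), the sequence $p_b$ is nondecreasing.

Every presented instance has index less than $z_N$. Therefore
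$$L(\boldsymbol P^{(z_N)})\le x_{z_N}(N)\le N\Gamma.$$

Now let $p=p_N$. If $p=0$, then $L(\boldsymbol P^{(p)})=0$. Otherwise let $b$ be the first index with $p_b=p$, so that $p=z_{b-1}$. Batches $1,\dots,b$ present instances of index less than $p$, and all later batches present $\boldsymbol P^{(p)}$ itself. Thus
$$L(\boldsymbol P^{(p)})\le x_p(b)\le x_p(b-1)+C\le N\Gamma+C.$$

By (4), the recommendation is wrong for at least one of $\boldsymbol P^{(z_N)}$ and $\boldsymbol P^{(p_N)}$. Hence $R^{\mathrm{go}}_N\le\Gamma+C/N$. Taking $N=1$ and letting $N\to\infty$ give the two assertions. ∎

### B.3 Proof of Lemma 2

For Gaussian arms, $D(q\|p)=\kappa(q-p)^2$. For Bernoulli arms, Taylor's theorem gives $D(q\|p)=(\kappa+o(1))(q-p)^2$ as $p,q\to\mu$, and Pinsker's inequality gives $D(q\|p)\ge2(q-p)^2$ everywhere. In both models, then, $D(q\|p)\ge\kappa_0(q-p)^2$ for a constant $\kappa_0>0$.

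Suppose that $\|\boldsymbol Q-\boldsymbol\mu\|_\infty\le2\epsilon\delta_s$. Then $P^{(s)}_i-Q_i=\delta_s(v_{s,i}+o(1))$, and so
$$H(\boldsymbol P^{(s)})D(Q_i\|P^{(s)}_i)=v_{s,i}^2+o(1).$$
This applies to $\boldsymbol Q=\boldsymbol P^{(p)}$ for $p<s$, because $\delta_p\le\epsilon^2\delta_s$. It also applies to $\boldsymbol Q=\boldsymbol Q_b$ when $s>\lambda_b$. Parts 1 and 2 follow.

If $s<\lambda_b$, then $\|\boldsymbol Q_b-\boldsymbol\mu\|_\infty>\epsilon\delta_{s+1}=\delta_s/\epsilon$. Hence some arm $i$ has $|Q_{b,i}-P^{(s)}_i|\ge\delta_s(1/\epsilon-O(1))$. Since $r_{b,i}\ge\epsilon/K$, the batch contributes at least
$$\frac{\epsilon\kappa_0}{K\kappa}\Big(\frac1\epsilon-O(1)\Big)^2=\Omega(1/\epsilon).\qquad∎$$

### B.4 Proof of Lemma 3

Theorem 1 and part 1 of Lemma 2 give
$$R^{\mathrm{go}}_\infty\le\max_{\boldsymbol r}\min_{s\in[n]}\frac{r_s}{w_s}+o(1)=\gamma+o(1).$$

For the second inequality, run Algorithm 1 on any input. Put
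$$t=(B+n-1)\gamma=(B-n+1)\gamma+1.$$
Call $p\in\{0,\dots,n\}$ *rejected* once the batches so far contribute at least $t-o(1)$ to $L(\boldsymbol P^{(p)})$. It suffices to show that every $p$ with $\chi(p)\ne J$ is rejected at the end.

*Invariant.* After every step of the algorithm, all levels seen so far are less than $s$, and every $p<s$ with $\chi(p)=\chi(s)$ is rejected.

This holds initially because $\chi(0)\ne\chi(1)$. If Step 1 sets $s=\lambda_b+1$, then all $p<\lambda_b$ are rejected by part 3 of Lemma 2, whatever $\boldsymbol a_b$ is. Moreover $\chi(\lambda_b)\ne\chi(s)$, so the invariant is preserved.

Suppose that Step 3 replaces $s$ by $s+2$. All levels so far are less than $s$, so part 2 of Lemma 2 applies to $\boldsymbol P^{(s)}$ in every batch so far. Each of the first $B-n+1$ batches contributes $\gamma+o(1)$. Each of the $w_s$ batches devoted to arm $s$ contributes $1/w_s+o(1)$. Thus $s$ is rejected, and the invariant is again preserved.

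*Termination.* We show that $s>n$ at the end. Suppose not. Since $s$ never decreases, Step 3 is executed in each of the last $n-1$ batches. Let $y_i\le w_i$ be the number of times it selects arm $i$, so that $\sum_{i\in[n]}y_i=n-1$.

If $y_i=w_i$, then $s$ passes from $i$ to $i+2\le n$. In that case $y_{i+1}=0$ and $w_{i+1}=2$, so
$$y_i+y_{i+1}=(w_i-1)+(w_{i+1}-1).$$
These pairs $\{i,i+1\}$ are disjoint, and every index outside them has $y_i\le w_i-1$. Hence $\sum_iy_i\le\sum_i(w_i-1)=n-2$, a contradiction.

Since $s>n$ and $J=\chi(s+1)$, the invariant shows that every $p$ with $\chi(p)\ne J$ is rejected. The value of the oracle is therefore at least $t/B-o(1)$. ∎

### B.5 Proofs of Theorem 4 and Corollary 5

The upper bound follows from (1) and (2). For the lower bound, take the alternating ladder with $n=\min\{K,B+1\}$. For small $\epsilon$ it is nondegenerate, because $R^{\mathrm{go}}_1<\infty$ by Theorem 1 and $R^{\mathrm{go}}_1\ge R^{\mathrm{go}}_B>0$ by Lemma 3. Lemma 3 also gives
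$$\frac{R^{\mathrm{go}}_B}{R^{\mathrm{go}}_\infty}\ge\frac{B+n-1}{B}-o(1)=\min\Big\{2,\ 1+\frac{K-1}B\Big\}-o(1).$$
This proves Theorem 4. Corollary 5 follows because $1+\eta<2$. ∎

### B.6 Proof of Theorem 6

We combine a sequence of increasingly accurate ladders. Let $n=K$ and $\gamma=1/(2K-2)$, and put
$$\phi(B)=\Big(1+\frac{K-1}B\Big)\gamma\qquad(B\ge K-1).$$
The function $\phi$ is decreasing and at most $2\gamma\le1$.

*Construction.* Choose disjoint nonempty open intervals $I_k\subset\Theta$ for $k=K+1,K+2,\dots$. For each $k$, let $H_k$ be the measure of an alternating ladder with $\mu\in I_k$. Take its parameter $\epsilon$ so small that:

- (a) $R^{\mathrm{go}}_\infty(H_k)\le(1+1/k)\gamma$;
- (b) $R^{\mathrm{go}}_B(H_k)>(1-1/k)\phi(B)$ for all $B\ge K-1$;
- (c) each instance $\boldsymbol P$ of the ladder lies in $I_k^K$, and $H_k(\boldsymbol P)D(q\|P_i)\ge kK$ for all $i$ and all $q\in\mathcal Q\setminus I_k$.

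Condition (a) follows from Lemma 3. Condition (c) holds because the instances tend to $\mu\boldsymbol 1$ and their complexities tend to infinity.

For (b), Lemma 3 handles the finitely many $B<kK$. For $B\ge kK$, the right-hand side of (b) is at most $(1-k^{-2})\gamma$. On the other hand, (1) and Lemma 3 give, for all $B$ at once,
$$R^{\mathrm{go}}_B(H_k)\ge R^{\mathrm{go}}_\infty(H_k)\ge\tfrac12R^{\mathrm{go}}_{K-1}(H_k)\ge\gamma-o(1).$$

Define $H=(1-1/k)^{-2}H_k$ on the $k$-th ladder, and $H=\infty$ off all the ladders. The rates scale linearly with the measure, and omitting instances cannot decrease them. Hence $R^{\mathrm{go}}_1(H)<\infty$, and (a) gives
$$R^{\mathrm{go}}_\infty(H)\le\inf_k\frac{1+1/k}{(1-1/k)^2}\,\gamma=\gamma.\tag{5}$$

*Oracle.* Fix $B\ge K-1$ and let $B_k=B-\lfloor B/k\rfloor$. Then $K-1\le B_k\le B$ and $B_k\ge(1-1/k)B>B/2$. By (b), there is a $B_k$-batch oracle $\mathcal O_k$ whose value for $H_k$ is at least $(1-1/k)\phi(B_k)$.

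Say that batch $b$ has *type* $k$ if $\boldsymbol Q_b\in I_k^K$. Pass the first $B_k$ batches of type $k$ to $\mathcal O_k$ and play its allocations. In all other batches, play the uniform allocation. Since $B_k>B/2$, at most one $\mathcal O_k$ receives all of its batches. Copy its recommendation if there is one, and otherwise recommend any arm.

Let $\boldsymbol P$ belong to the $k$-th ladder, with $i^*(\boldsymbol P)\ne J$. If $\mathcal O_k$ receives all of its batches, then
$$L(\boldsymbol P)\ge(1-1/k)^{-1}B_k\,\phi(B_k)\ge B\phi(B).$$
Otherwise more than $B/k$ batches are not of type $k$. In such a batch, either every coordinate of $\boldsymbol Q_b$ is outside $I_k$, or the allocation is uniform and some coordinate is outside $I_k$. By (c), the batch contributes at least $k$. Thus $L(\boldsymbol P)\ge B\ge B\phi(B)$.

We have shown that $R^{\mathrm{go}}_B(H)\ge\phi(B)$. Together with (1) and (5), this gives
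$$\phi(B)\le R^{\mathrm{go}}_B(H)\le\Big(1+\frac{K-1}B\Big)R^{\mathrm{go}}_\infty(H)\le\phi(B).\qquad∎$$

### B.7 Proof of Theorem 7

Let $m\ge1$ be an integer with $K\ge15(m+1)$ and $B\ge21m$. We construct regular measures such that
$$R^{\mathrm{go}}_\infty\le\frac{1}{B+m/14}+o(1)\qquad\text{and}\qquad R^{\mathrm{go}}_B\ge\frac1B-o(1).\tag{6}$$
The ratio of the two rates is then at least $1+m/(14B)-o(1)$.

This implies the theorem. If $B\ge21$, take
$$m=\min\{\lfloor K/15\rfloor-1,\ \lfloor B/21\rfloor\}\ge\min\{K,B\}/45,$$
so that $m/(14B)\ge\min\{1,K/B\}/630$. If $B<21$, apply (6) with $m=1$ to a multiple $B'\in[21,41]$ of $B$. Lemma 8 gives $R^{\mathrm{go}}_B\ge R^{\mathrm{go}}_{B'}$, and $1/(14B')\ge1/574$.

**Step 1: the ladder.** Put $u=(B-m)/17$, so that $u\ge8m/7$. Let $u_1=u_2=2u$ and $u_3=\dots=u_{15}=u$. These numbers sum to $17u=B-m$.

Let $n=14+15m$ and $\chi(s)=1+(s\bmod15)$. The base point is
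$$\mu_1=\mu_2=0,\qquad \mu_i=-3\epsilon\delta_2\quad(3\le i\le15),\qquad \mu_i=-1\quad(i>15).$$
Set $\boldsymbol P^{(s)}=\boldsymbol\mu+\delta_s\boldsymbol v_s$, where
$$\boldsymbol v_0=-\boldsymbol v_1=\frac{\boldsymbol e_1-\boldsymbol e_2}{\sqrt{4u}},\qquad \boldsymbol v_s=\begin{cases}\boldsymbol e_{s+1}/\sqrt u&(2\le s\le14),\\ \boldsymbol e_{\chi(s)}/\sqrt{2u_{\chi(s)}}-\sqrt7\,\boldsymbol e_{s+1}&(15\le s\le n).\end{cases}$$
Write $\operatorname{gap}(\boldsymbol P)$ for the difference between the two largest coordinates of $\boldsymbol P$. For small $\epsilon$, the best arm of $\boldsymbol P^{(s)}$ is $\chi(s)$, and $\operatorname{gap}(\boldsymbol P^{(s)})$ is of order $\delta_s$.

**Step 2: the measure.** Let $\xi=\epsilon\delta_0$. For small $\epsilon$, the sup-norm balls of radius $\xi$ around the instances $\boldsymbol P^{(s)}$ are disjoint, and the best arm is unique and constant on each of them. Define
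$$\frac1{H(\boldsymbol P)}=\kappa\max\Big\{\frac{\epsilon\xi^2}{4K}\min\{1,\operatorname{gap}(\boldsymbol P)^2\},\ \max_s\ \delta_s^2\Big(1-\frac{\|\boldsymbol P-\boldsymbol P^{(s)}\|_\infty}{\xi}\Big)\Big\}.$$
This measure is regular and satisfies (3).

**Step 3: the bound on $R^{\mathrm{go}}_\infty$.** Suppose that $\boldsymbol x\ge0$ satisfies $\sum_ix_iv_{s,i}^2\ge1$ for all $s\in[n]$. Explicitly,
$$x_1+x_2\ge4u,\qquad x_i\ge u\quad(3\le i\le15),\qquad 7x_{s+1}\ge1-\frac{x_{\chi(s)}}{2u_{\chi(s)}}\quad(15\le s\le n).$$
Each value of $\chi$ occurs $m$ times on $\{15,\dots,n\}$. Therefore
$$\sum_ix_i\ \ge\ \frac{15m}7+\sum_{i\le15}x_i\Big(1-\frac m{14u_i}\Big)\ \ge\ \frac{15m}7+\sum_{i\le15}\Big(u_i-\frac m{14}\Big)\ =\ B+\frac m{14}.$$
The second inequality holds because the coefficients of the $x_i$ are positive and agree for $i=1,2$. By homogeneity,
$$\max_{\boldsymbol r\in\Delta_K}\min_{s\in[n]}\sum_ir_iv_{s,i}^2\le\frac1{B+m/14}.$$
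Theorem 1 and Lemma 2 now give $R^{\mathrm{go}}_1<\infty$ and the first half of (6).

**Step 4: reduction to the ladder.** Call $s$ *rejected* once the batches so far contribute at least $1-o(1)$ to $L(\boldsymbol P^{(s)})$. Call an initial segment of the input *steady* if all its vectors have the same unique best arm and all its levels are at most $\lambda_1$. We claim that the second half of (6) holds if an oracle, playing $\boldsymbol r_b$ as in Section 2.2, has these two properties:

- (A) Every $s$ with $\chi(s)\ne J$ is rejected.
- (B) If the whole input is steady, then $J$ is its common best arm.

To see this, let $i^*(\boldsymbol P)\ne J$. First suppose that $\boldsymbol P$ lies in the ball around $\boldsymbol P^{(s)}$. Then $\chi(s)\ne J$ and $H(\boldsymbol P)\ge H(\boldsymbol P^{(s)})$. The triangle inequality and (A) give
$$\sqrt{L(\boldsymbol P)}\ge\sqrt{L(\boldsymbol P^{(s)})}-\sqrt B\,\xi/\delta_s\ge1-o(1).$$

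Now suppose that $\boldsymbol P$ lies outside all the balls and that $L(\boldsymbol P)<1$. Since $r_{b,i}\ge\epsilon/K$, we have
$$\|\boldsymbol Q_b-\boldsymbol P\|_\infty<\tfrac\xi2\min\{1,\operatorname{gap}(\boldsymbol P)\}\qquad\text{for all }b.$$
Thus every $\boldsymbol Q_b$ has unique best arm $i^*(\boldsymbol P)$. For $s>\lambda_1$ we also have $\|\boldsymbol Q_b-\boldsymbol\mu\|_\infty\le\epsilon\delta_s+\xi\le2\epsilon\delta_s$, so $\lambda_b\le\lambda_1$ for all $b$. The input is steady, and (B) gives $J=i^*(\boldsymbol P)$, a contradiction. This proves the claim.

**Step 5: the oracle.** We use one elementary estimate. If $P_k-P_j=g>0$ and $Q_j\ge Q_k$, then $(Q_j-P_j)^2+(Q_k-P_k)^2\ge g^2/2$. Consider a set of batches with a common nominal allocation that gives total weight at least $x$ to each of $\chi(p)$ and $j\ne\chi(p)$. If $Q_{b,j}\ge Q_{b,\chi(p)}$ in all these batches, then
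$$L(\boldsymbol P^{(p)})\ge(1-\epsilon)\,\frac{x\,\big(P^{(p)}_{\chi(p)}-P^{(p)}_j\big)^2}{2\delta_p^2}.\tag{7}$$

After reading $\boldsymbol Q_1$, let $p=\lambda_1$ and let $j$ be a best arm of $\boldsymbol Q_1$.

*Case 1: $p\ge2$.* Use one nominal allocation in all $B$ batches, with total weights at least

- $1/7$ on each of the arms $16,\dots,n+1$;
- $u$ on arm $s+1$, for each $s$ with $p<s\le14$;
- $2/v_{p,\chi(p)}^2$ on each of $j$ and $\chi(p)$.

The last two items require at most $(14-p)u+4u\le16u$ if $p\le14$, and at most $8u_{\chi(p)}\le16u$ if $p\ge15$. Such an allocation exists because $15m/7+16u\le17u+m=B$.

Let $p^*=\max_b\lambda_b$. By Lemma 2, every $s\ne p^*$ is rejected. If the input is not steady, recommend $\chi(p^*)$. If it is steady, recommend $j$. In the steady case $p^*=p$. If moreover $j\ne\chi(p)$, then
$$P^{(p)}_{\chi(p)}-P^{(p)}_j\ge\delta_p\big(v_{p,\chi(p)}-3\epsilon\big),$$
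so (7) shows that $p$ is rejected as well. Thus (A) and (B) hold.

*Case 2: $p\le1$.* Here $\|\boldsymbol Q_1-\boldsymbol\mu\|_\infty\le\epsilon\delta_2$, which implies $j\in\{1,2\}$. In each of the first $B-m$ batches, give nominal weight $u_i/(B-m)$ to each arm $i\le15$. Let $p^*$ be the largest level in these batches. By Lemma 2:

- every index less than $p^*$ is rejected;
- every index $k$ with $p^*<k\le14$ is rejected;
- every index $k\ge15$ with $k>p^*$ has received cost $1/2-o(1)$.

If these batches are not steady, set $J\leftarrow\chi(p^*)$. If they are steady, set $J\leftarrow j$. In the steady case $p^*=p$. If moreover $j\ne\chi(p)$, then (7) applies with $x=2u$ and a difference of means $\delta_p/\sqrt u$, so $p$ is rejected.

Set $s\leftarrow\max\{15,p^*+1\}$. The following invariant now holds: all levels seen so far are less than $s$, and every index $k<s$ with $\chi(k)\ne J$ is rejected. In each of the last $m$ batches, proceed as follows.

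1. If $\lambda_b\ge s$, set $J\leftarrow\chi(\lambda_b)$ and $s\leftarrow\lambda_b+1$.
2. Give nominal weight at least $1/14$ to arm $k+1$ for each $k\in\{s,\dots,s+14\}$ with $k\le n$ and $\chi(k)\ne J$. There are at most $14$ such indices. Then set $s\leftarrow s+15$.

The first operation preserves the invariant by part 3 of Lemma 2. In the second, each selected $k$ exceeds all levels seen so far. It therefore received cost $1/2-o(1)$ in the first $B-m$ batches, and it receives at least $7/14-o(1)$ now. So it is rejected, and the invariant is preserved.

At the end $s\ge15+15m>n$, which gives (A). On a steady input all levels are at most $1$, so $J$ stays equal to $j$, which gives (B).

This proves (6). The measure is nondegenerate because $0<R^{\mathrm{go}}_B\le R^{\mathrm{go}}_1<\infty$ for small $\epsilon$. ∎
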